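# Full clauses and mixed domain sizes: from Smarandache numbers to sums of power products

Claude

*Autonomous unpublished manuscript*

**Abstract.** A clause is *full* if it contains every variable of its clause-set. Kullmann and Zhao showed that a boolean unsatisfiable hitting clause-set of deficiency $k$ can have $S_2(k)$ full clauses, where $S_2(k)$ is the least $n$ with $2^k\mid n!$. We ask what replaces these numbers when variables of different domain sizes occur together.

Fix a finite set $D$ of domain sizes, with maximum $d$ and multiplicative rank $r$. Write the maximal number of full clauses in an unsatisfiable hitting clause-set of deficiency at most $k$ as $k+(d-1)\log_d k-\mathrm{gap}_D(k)$. For $r=1$ the gap has order $\log k$ for almost all $k$. For $r\ge2$ it is always $O(\log k/\log\log k)$, and for almost all $k$
$$\mathrm{gap}_D(k)\sim\frac1{r-1}\cdot\frac{\log k}{\log\log k}.$$

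The proof determines the constant in a problem on number systems. For $r\ge2$ and almost all $n$, the least number of products of elements of $D$ with sum $n$ is asymptotic to $\log n/((r-1)\log\log n)$. We also give the exact number of full clauses for a single domain size, confirming a conjecture of Kullmann and Zhao, and we apply the results to exact covering systems.

***Keywords*** hitting clause-sets, full clauses, deficiency, non-boolean variables, Smarandache primitive numbers, multi-base representations, entropy, exact covering systems

## 1 Introduction

We count full clauses in unsatisfiable hitting clause-sets whose variables need not all have the same number of values. The definitions are short, so we begin with them.

Let $D$ be a finite non-empty set of integers $\ge2$, and let $d:=\max D$. A variable $v$ has domain $\{0,\dots,d_v-1\}$ with $d_v\in D$. A clause is a disjunction of literals "$v\ne a$" on distinct variables. A clause-set $F$ is a finite set of clauses, and $c(F)$ is their number. We write $F\in\mathcal{UHIT}_D$, and call $F$ an *unsatisfiable hitting clause-set*, if every assignment to its variables falsifies exactly one clause. Following [17], the *deficiency* is
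$$\delta(F):=c(F)-\sum_{v\in\mathrm{var}(F)}(d_v-1).$$
A clause of $F$ is *full* if it contains all of $\mathrm{var}(F)$. Let $\mathrm{FCH}_D(k)$ be the maximal number of full clauses of an $F\in\mathcal{UHIT}_D$ with $\delta(F)\le k$. We use "$\le$" because for some $D$ not all deficiencies occur.

For example, the $12$ full clauses on three variables of sizes $2,2,3$ have deficiency $8$. Thus $\mathrm{FCH}_{\{2,3\}}(8)\ge12$, whereas Theorem 3.1 gives $\mathrm{FCH}_{\{2\}}(8)=10$ and $\mathrm{FCH}_{\{3\}}(8)=9$. So mixing sizes helps, and we ask by how much.

Let $\Phi(x):=(d-1)\log_d x$. An easy argument shows $\mathrm{FCH}_D(k)\le k+\Phi(k)+o(1)$, and our subject is
$$\mathrm{gap}_D(k):=k+\Phi(k)-\mathrm{FCH}_D(k).$$
Its behaviour is governed by the *rank* $r$ of the multiplicative group generated by $D$. The sets $\{2,4\}$, $\{2,3,6\}$ and $\{2,3,5\}$ have ranks $1$, $2$ and $3$.

### 1.1 Background

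Full clauses entered the theory of deficiency through the study of minimum variable degrees [18]. Kullmann and Zhao [19] proved $\mathrm{FCH}_{\{2\}}\ge S_2$ by repeatedly expanding full clauses with a new variable, and conjectured equality. They also announced a connection with the numbers $S_p$ for prime domain size $p$, and pointed towards covering systems of the integers. An exact covering system yields a hitting clause-set [4], whose domain sizes are the primes dividing the moduli. For that application mixed sizes are therefore the normal case. Exact covers in which only one modulus is repeated are studied in [9, 11]. We impose no such restriction.

Call a product of elements of $D$ a *power product*, allowing repeated factors and the empty product. Dimitrov, Jullien and Miller [7], using [21], showed that every $n$ is a sum of $O(\log n/\log\log n)$ numbers $2^a3^b$. Dimitrov and Howe [6] came close to a lower bound of the same order.

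The closest earlier result is due to Krenn, Suppakitpaisarn and Wagner [15]. They established this order of magnitude for any $r\ge2$ multiplicatively independent bases. Their lower bound holds with every constant below $1/r$, and their upper constant depends on an irrationality measure. We show that for almost all $n$ the constant is $1/(r-1)$.

### 1.2 The two bounds

The non-full clauses cover all assignments except those belonging to the $f$ full clauses, and the number of assignments covered by each is a power product. This relates the gap to short sums of power products. Each direction has a difficulty.

For the upper bound on $f$, the number of variables and of non-full clauses is unbounded. We show that the clauses covering many assignments leave a set whose size has only $(\log k)^{O(1)}$ possible values. The idea of identifying an object from an approximation within half the minimum distance is borrowed from work on Reed–Muller codes [14].

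For the construction we need sums as short as counting permits, although the Diophantine properties of the logarithms of the bases are poorly understood. We first show that a sum of boundedly many terms nearly determines its terms, provided it is known to a very high precision. This is a counting statement of the kind proved by Habegger [10], and we prove it directly by the determinant method [5, 20]. An entropy argument then lowers the precision to the best possible one. It uses the local entropy averages and random projections of Hochman and Shmerkin [13], and is modelled on Hochman's treatment of self-similar measures [12].

### 1.3 Overview on results

Theorem 3.1 determines $\mathrm{FCH}_{\{d\}}$. Section 4 treats $r\ge2$: Theorem 4.4 produces large sets of short sums, and Theorem 4.6 and Corollary 4.7 give asymptotically shortest representations of almost all integers. Theorem 5.4 extracts a short sum from a hitting clause-set with many full clauses. The main result, on $\mathrm{gap}_D$, is Theorem 5.6. Section 6 shows that for $r\ge2$ expansions are not optimal for almost all $k$, and transfers the results to covering systems.

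## 2 Preliminaries

We write $\log$ for the natural logarithm and $\lg:=\log_d$. All constants may depend on $D$. A statement holds for *almost all* $k$ if it holds as $k\to\infty$ through a set of natural density $1$. Throughout, $X$ is large and $L:=\log X$.

A *box* $\Omega$ is the set of assignments to finitely many variables, and $w(\Omega):=\sum_v(d_v-1)$. A *cell* is obtained by fixing some variables and leaving the others *free*. We identify a clause with the cell of assignments falsifying it. Then $F\in\mathcal{UHIT}_D$ is a partition of a box into cells, and the full clauses are the one-point cells. Conversely, every such partition having a one-point cell uses all variables of its box.

The following is a version of the Alon–Füredi bound [1].

**Lemma 2.1.** *If $m$ cells leave exactly $f>0$ points of $\Omega$ uncovered, then $w(\Omega)-m\le\Phi(f)$.*

**Proof:** Take an uncovered point $x$. Each cell fixes some $v$ to a value other than $x_v$; delete that value from the domain of $v$. If $y_v$ values remain, then $\prod y_v\le f$ and $\sum(y_v-1)\ge w(\Omega)-m$. By concavity, $y-1\le\Phi(y)$ for $1\le y\le d$. $\square$

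Applied to the non-full clauses of $F$, this gives $f\le\delta(F)+\Phi(f)$. Hence:

**Corollary 2.2.** $\mathrm{FCH}_D(k)\le k+\Phi(k)+o(1)$.

We also need to count short sums.

**Lemma 2.3.** *Consider sums of power products, each at most $X^2$.*

1. *If $r\ge2$ and $\kappa>0$, then the sums with at most $\kappa L/\log L$ terms take at most $X^{(r-1)\kappa+o(1)}$ values.*
2. *For every $D$ there is $0<\kappa_0\le1$ such that the sums of at most $\kappa_0L$ terms forming a chain under divisibility take at most $X^{1/2}$ values.*

**Proof:** The exponent vectors of the terms lie in a lattice of rank $r$, so there are $O(L^r)$ possible terms. The number of multisets of at most $m$ terms is thus $\binom{O(L^r)+m}{m}$, which gives Part 1. A chain is determined by the multiset of exponents of each prime. This leaves $\exp(O(\kappa_0\log(2/\kappa_0))L)$ possibilities in Part 2. $\square$

For $r=1$ all power products are powers of one integer, so the chain condition always holds.

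## 3 One domain size

Let $\mathrm{ds}(n)$ be the digit sum of $n$ in base $d$, and let
$$\nu(n):=\sum_{i\ge1}\lfloor n/d^i\rfloor=\frac{n-\mathrm{ds}(n)}{d-1},\qquad S_d(j):=\min\{n:\nu(n)\ge j\}.$$
For prime $d$, the number $S_d(j)$ is the least $n$ with $d^j\mid n!$.

**Theorem 3.1.** *For all $k\ge1$ we have $\mathrm{FCH}_{\{d\}}(k)=S_d(\lceil k/(d-1)\rceil)$.*

**Proof:** Let $F$ have $n$ variables and $f\ge1$ full clauses. Then $d^n-f$ is a sum of $c(F)-f$ powers of $d$. Hence $c(F)-f\ge\mathrm{ds}(d^n-f)=(d-1)n-\mathrm{ds}(f-1)$, that is,
$$\delta(F)\ge f-\mathrm{ds}(f-1)=1+(d-1)\nu(f-1).$$
The right-hand side is at most $k$ iff $f\le S_d(\lceil k/(d-1)\rceil)$.

Conversely, given $f$, take $d^n\ge f$. Cover the lexicographically first $d^n-f$ points by $\mathrm{ds}(d^n-f)$ cells of non-increasing size, and cover the other points singly. This has deficiency $f-\mathrm{ds}(f-1)$ and at least $f$ full clauses. $\square$

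In particular $\mathrm{FCH}_D(k)>k$ for every $D$. The boolean examples of [19, Theorem 5.5] have deficiency exactly $k$, so we obtain [19, Conjecture 8.1]:

**Corollary 3.2.** *The maximal number of full clauses in a boolean unsatisfiable hitting clause-set of deficiency $k$ is $S_2(k)$.*

## 4 Sums of power products

In this section $s:=r-1\ge1$. Choose $q_1,\dots,q_s\in D$ such that $d,q_1,\dots,q_s$ are multiplicatively independent. Let $G$ be the group of all numbers $d^nq_1^{i_1}\cdots q_s^{i_s}$ with integer exponents. It is dense in the positive reals.

For a large integer $b$, let $G_b\subset G$ be given by $0\le i_1,\dots,i_s<b$, and let
$$U:=G_b\cap[1,d),\qquad \ell:=\lfloor\lg b^s\rfloor.$$
Then $|U|=b^s$, and every interval $(x,dx]$ with $x>0$ contains $b^s$ elements of $G_b$.

### 4.1 Near-solutions of a linear equation

We use the following published results. "Definable" refers to $\mathbb R_{\rm an}$, the real field with restricted analytic functions.

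- **(T1)** If $g\in G\setminus\{1\}$ has exponents bounded by $T\ge2$, then $|\log g|\ge T^{-O(1)}$ [3, Theorem 3.1].
- **(T2)** $\mathbb R_{\rm an}$ is o-minimal and polynomially bounded [8]. In particular, the members of a definable family have boundedly many connected components.
- **(T3)** Fix $p$ and a definable family of subsets of $[-1,1]^N$ of dimension at most $e$. Each member is the union of the images of $O(1)$ maps of class $C^p$ on $(0,1)^e$, whose derivatives up to order $p$ are $O(1)$ [20].
- **(T4)** A Hausdorff limit of compact semialgebraic subsets of a cube, of bounded complexity, is semialgebraic (see [16]).
- **(T5)** If no two of finitely many algebraic functions on an interval differ by a constant, then their exponentials are linearly independent over $\mathbb C$. This is a case of [2].

Distances are taken in the maximum norm.

**Lemma 4.1.** *Fix $m$ and a complexity bound. There is $C$ such that the following holds for all small $\rho>0$. Let $Y\subseteq[0,1]^m$ be compact, connected and semialgebraic of that complexity, with diameter at least $\rho$. Let $c_1,\dots,c_m\in[\rho,1]$. Then the maximum and minimum of $\sum_jc_jd^{y_j}$ on $Y$ differ by at least $\rho^C$.*

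**Proof:** The infimum of this difference is a definable function of $\rho$. By (T2) it suffices to show that it is positive.

Suppose it is $0$ for some $\rho$. Compactness and (T4) give coefficients $c_j\ge\rho$ and a connected semialgebraic $Y$ of positive diameter on which the sum is constant. Take a non-constant analytic semialgebraic arc in $Y$, and group its coordinate functions into classes modulo constants. Some class is non-constant. Its exponential has a positive coefficient, since all $c_j$ are positive. This contradicts (T5). $\square$

**Lemma 4.2.** *For all $m$, $K_0$ and $\varepsilon>0$ there is $K$ such that the following holds for large $b$. For all $c_1,\dots,c_m\in[b^{-K_0},1]$ and $a\in\mathbb R$, at most $b^\varepsilon$ tuples $u\in U^m$ satisfy $|\sum_jc_ju_j-a|\le b^{-K}$.*

**Proof:** Let $N:=m(s+1)$, and let $T=O(b)$ be an integer bounding all exponents in $U$. Represent $u$ by its vector of exponents divided by $T$, an *exponent point* $x\in[-1,1]^N$. Then $\lg u_j=y_j(x)$ for linear forms $y_j$. Put
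$$\Pi:=\{x\in[-1,1]^N:y(x)\in[0,1]^m\},\qquad \varphi(x):=\sum_jc_jd^{y_j(x)}-a.$$
The function $\varphi$ on $\Pi$ is definable, uniformly in all parameters. By (T1), the $y$-images of distinct exponent points have distance at least $b^{-C_0}$, for a constant $C_0$.

We prove the following by induction on $e$:

> For every degree bound and every $\varepsilon$ there is $K$ such that, for large $b$, every real algebraic set $V$ of dimension at most $e$, defined within that degree bound, contains at most $b^\varepsilon$ exponent points with $|\varphi|\le b^{-K}$.

For $e=0$ the set $V$ has bounded size, and the case $e=N$ is the lemma. Let $e\ge1$. Only finitely many level sets of $|\varphi|$ on $V\cap\Pi$ have dimension $e$. So we can choose $\eta\in(b^{-K},2b^{-K})$ such that
$$Z:=\{x\in V\cap\Pi:|\varphi(x)|=\eta\}$$
has dimension less than $e$. These sets $Z$ lie in a definable family independent of $K$. We separate the points by their distance from $Z$.

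*Points near $Z$.* Choose $e$ coordinates, and consider the $R=\binom{E+e}{e}$ monomials of degree at most $E$ in them. Parametrise $Z$ by (T3), with $p$ large in terms of $E$. Cut the domains into cubes of side $b^{-\varepsilon/(3N)}$. This covers $Z$ by $O(b^{\varepsilon/3})$ pieces.

Evaluate the monomials at $R$ points of one piece. For $e\ge2$, Taylor expansion as in [5, 20] bounds the determinant by $O(b^{-\varepsilon S/(3N)})$. Here $S$ is the sum of the $R$ smallest degrees of monomials in $e-1$ variables. Since $S\gg RE^{e/(e-1)}$, a large $E$ makes this bound $O(b^{-RE-1})$. For $e=1$ the pieces are points, and the determinant vanishes already for $E=1$.

Put $K':=RE+1$. The bound $O(b^{-RE-1})$ persists for points within distance $b^{-K'}$ of the piece. At exponent points the determinant lies in $T^{-RE}\mathbb Z$, so it vanishes. Hence the exponent points near one piece satisfy a non-zero polynomial of degree at most $E$ in each set of $e$ coordinates. They therefore lie in an algebraic set of dimension less than $e$. By induction, used with $\varepsilon/3$, only $O(b^{2\varepsilon/3})$ of the points to be counted lie within $b^{-K'}$ of $Z$, if $K$ is large.

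*Points far from $Z$.* By (T2), the set
$$V':=\{x\in V\cap\Pi:|\varphi(x)|<\eta,\ \mathrm{dist}(x,Z)>b^{-K'}\}$$
has $O(1)$ components. Cover $[-1,1]^N$ by a grid of closed cubes of side $b^{-K'}$. Their intersections with $V\cap\Pi$ have $O(b^{NK'})$ components $W$ in all. Each is compact and semialgebraic of bounded complexity.

If $W$ meets $V'$, then it avoids $Z$, and so $|\varphi|<\eta$ on $W$. Fix $K''>\max(K_0,NK'+C_0)$. For large $K$, Lemma 4.1 shows that $y(W)$ has diameter less than $b^{-K''}$.

The $y_j$-image of a component of $V'$ is thus an interval of length $O(b^{NK'-K''})$, which is less than $b^{-C_0}$. So each component contains at most one exponent point. $\square$

### 4.2 Lowering the precision

Lemma 4.2 gives no useful bound on $K$. We now show that suitable sums of about $h$ terms have nearly the largest possible entropy in their first $h\ell$ digits.

Entropies are taken to base $d$. For a bounded real random variable $\mathsf X$ and integers $t\le t'$, let
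$$H(\mathsf X;t):=H(\lfloor d^t\mathsf X\rfloor),\qquad H(\mathsf X;t,t'):=H(\mathsf X;t')-H(\mathsf X;t).$$
The second quantity is a conditional entropy and lies in $[0,t'-t]$. Adding a constant changes $H(\mathsf X;t)$ by $O(1)$, and a perturbation of size at most $Cd^{-t}$ changes it by $O(\log(2+C))$. For independent $\mathsf X,\mathsf Y$, conditioning on $\mathsf X$ gives
$$H(\mathsf X+\mathsf Y;t,t')\ge H(\mathsf Y;t,t')-O(1).\tag{1}$$

A random multiplier improves (1) by a term which is linear in the entropy of $\mathsf X$. For $M\ge2$, divide $[1,2)$ into $d^{2M}$ equal intervals, and let $\Lambda_M$ consist of one element of $G$ from each.

**Lemma 4.3.** *Let $\mathsf X,\mathsf Y$ be bounded and independent. Averaging over $\gamma\in\Lambda_M$, we have*
$$\begin{aligned}\mathbb E_\gamma H(\gamma\mathsf X+\mathsf Y;t,t+2M)\ge{}&H(\mathsf Y;t,t+2M)-O(\log M)\\&+H(\mathsf X;t,t+M)\Big(1-\frac{H(\mathsf Y;t+M,t+2M)}M\Big).\end{aligned}$$

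**Proof:** Condition on $\lfloor d^t\mathsf X\rfloor$ and $\lfloor d^t\mathsf Y\rfloor$. This leaves $O(1)$ values for $\lfloor d^t(\gamma\mathsf X+\mathsf Y)\rfloor$. By independence, the average of the product term is the product of the averages. After translating and rescaling, we may thus assume $t=0$ and $\mathsf X,\mathsf Y\in[0,1)$.

For $0\le j\le2M$ let $\mu_j(x):=\Pr(|\mathsf X-x|\le3d^{-j})$ and $I_j:=-\lg\mu_j(\mathsf X)$. Define $\nu_j$ and $J_j$ in the same way from $\mathsf Y$. Let $p_j(x)$ be the probability that $\mathsf X$ lies in the $d$-adic interval of length $d^{-j}$ containing $x$. Then $p_j\le\mu_j$, and summing over intervals gives
$$\mathbb E\,[\mu_j(\mathsf X)/p_{j'}(\mathsf X)]=O(d^{j'-j})\qquad(j\le j').$$
The same holds for $\mathsf Y$. By Jensen's inequality, $\mathbb EI_j=H(\mathsf X;j)+O(1)$ and $\mathbb EJ_j=H(\mathsf Y;j)+O(1)$. Let $\Delta\ge0$ be the maximum of $I_M-M$ and of all $J_{j'}-J_j-(j'-j)$ with $j\le j'$. The displayed bound gives $\mathbb Ed^\Delta=O(M^2)$, so $\mathbb E\Delta=O(\log M)$.

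Given $x,x',y,y'$, let $j\le2M$ be maximal with $|x-x'|\le d^{-j}$. The inequality $|\gamma(x-x')+y-y'|\le d^{-2M}$ forces $|y-y'|\le3d^{-j}$, and it holds for a fraction $O(d^{j-2M})$ of the $\gamma$. Jensen's inequality therefore yields
$$\begin{aligned}\mathbb E_\gamma H(\gamma\mathsf X+\mathsf Y;2M)&\ge-\mathbb E\lg\sum_j\mu_j(\mathsf X)\nu_j(\mathsf Y)d^{j-2M}-O(1)\\&\ge\mathbb E\min_j(I_j+J_j+2M-j)-O(\log M).\end{aligned}$$

Put $a:=M+J_M-J_{2M}\in[-\Delta,M]$. For $j\le M$ the expression under the minimum is at least $J_{2M}+a-\Delta$. For $j\ge M$ it is at least $J_{2M}+I_M-\Delta$.

The variables $a':=\max(a,0)$ and $I':=\min(I_M,M)$ are independent and lie in $[0,M]$. Since $\min(a',I')\ge a'I'/M$, the minimum over $j$ is at least $J_{2M}+a'I'/M-2\Delta$. Taking expectations proves the lemma. $\square$

**Theorem 4.4.** *Let $\varepsilon>0$. For every sufficiently large $h$, and then every sufficiently large $b$, there is $P\subset G_b$ with $|P|\le(1+\varepsilon)h$ and the following property. The sums $\sigma=\sum_{c\in P}cu_c$ with $u_c\in U$ lie in $[0,1)$, and $\lfloor d^{h\ell}\sigma\rfloor$ takes at least $d^{(1-\varepsilon)h\ell}$ values.*

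**Proof:** Let $P$ contain each element of $G_b\cap(0,1]$ independently with probability $1/(\ell b^s)$. Put $P_T:=P\cap(d^{-T},1]$. Then $|P_T|$ has mean $T/\ell$ and variance at most $T/\ell$. With independent uniform $u_c\in U$, let
$$\mathsf Z:=\sum_{c\in P}cu_c,\qquad\mathsf Z_T:=\sum_{c\in P_T}cu_c.$$
Entropies refer to the $u_c$ for fixed $P$, while $\mathbb E$ averages over $P$. The expected sum of the elements of $P\setminus P_T$ is $O(d^{-T}/\ell)$. Hence $\mathbb EH(\mathsf Z;0)=O(1)$ and $\mathbb EH(\mathsf Z_T;T)=\mathbb EH(\mathsf Z;T)+O(1)$.

Define the *missing entropy* by
$$g(t,t'):=t'-t-\mathbb EH(\mathsf Z;t,t'),\qquad g(T):=g(0,T).$$
The set $P\setminus P_T$ is independent of $P_T$ and distributed as $d^{-T}P$. So (1) gives
$$g(T+t,T+t')\le g(t,t')+O(1)\qquad(T\ge0).\tag{2}$$
Let $\kappa_h:=\limsup_{b\to\infty}g(h\ell)/(h\ell)$. By (2) the sequence $h\kappa_h$ is subadditive, so $\kappa_h$ tends to $\kappa:=\inf_h\kappa_h$. We claim $\kappa=0$. Suppose not, and fix $h$ with
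$$(1-\kappa/8)\kappa_h<\kappa.\tag{3}$$

*The missing entropy appears in later digits.* Put $\mathsf X:=\mathsf Z_{h\ell}$ and $\mathsf Y:=\mathsf Z-\mathsf X$. Choose $m$, independent of $b$, such that the event $|P_{h\ell}|>m$ contributes at most $\kappa/10$ to the mean of $|P_{h\ell}|$. By Lemma 4.2 there is an integer $K$ such that, outside this event,
$$H(\mathsf X;(h+K)\ell)\ge(|P_{h\ell}|-\kappa/10)\ell.$$
Consequently $\mathbb EH(\mathsf X;h\ell,(h+K)\ell)\ge g(h\ell)-\kappa\ell/5-O(1)$.

Fix a large multiple $n$ of $h$, with $(K+1)/n\le\kappa/4$, and then a large $M$. Let $b\to\infty$ along a sequence with $g(n\ell)\ge(\kappa-o(1))n\ell$. By (2) also $g(h\ell)\ge(\kappa-o(1))h\ell$, and so
$$\mathbb EH(\mathsf X;h\ell,(h+K)\ell)\ge\tfrac34g(h\ell).\tag{4}$$
For $0\le t\le(K+1)\ell$ we have $g(t,n\ell)\ge(3\kappa/4-o(1))n\ell$. Covering $[t,n\ell]$ by intervals of length $M$ and using (2), we obtain
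$$g(t,t+M)\ge\kappa M/2.\tag{5}$$

*A fixed fraction of it is recovered.* Let $(K+1)\ell\le T\le n\ell$. Cover $[h\ell,(h+K)\ell]$ by consecutive intervals of length $M$. Either the even-numbered or the odd-numbered ones carry at least half of the entropy in (4). Tile $[h\ell,h\ell+T]$, apart from a length $O(M)$, by windows of length $2M$, so that these intervals are first halves of windows.

Apply Lemma 4.3 in each window, and average over the independent sets $P_{h\ell}$ and $P\setminus P_{h\ell}$. By (4) and (5),
$$\mathbb E\,\mathbb E_\gamma H(\gamma\mathsf X+\mathsf Y;h\ell,h\ell+T)\ge T-g(T)+\frac\kappa8g(h\ell)-O\Big(M+\frac{T\log M}M\Big).$$

We can remove $\gamma$ at a cost of $o(\ell)$. Indeed, for fixed $\gamma\in\Lambda_M$, the set $G_b\cap(d^{-h\ell},1]$ and its multiple by $\gamma$ differ in $O_\gamma(h\ell b^{s-1}+b^s)=o(\ell b^s)$ elements. So the laws of $P_{h\ell}$ and $\gamma P_{h\ell}$ have total variation distance $o(1)$, while the entropy in question lies in $[0,n\ell]$. Thus
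$$g(h\ell+T)\le g(T)+(1-\kappa/8)g(h\ell)+O(n\ell\log M/M)+o(\ell).$$
Apply this repeatedly, starting from $h\ell+T=n\ell$, and divide by $n\ell$. In the limit,
$$\kappa\le(1-\kappa/8)\kappa_h+(K+1+h)/n+O(n\log M/M).$$
For large $n$ and then large $M$ this contradicts (3). So $\kappa=0$.

Now let $h$ and then $b$ be large. By Markov's inequality, $H(\mathsf Z_{h\ell};0,h\ell)\ge(1-\varepsilon)h\ell$ with probability at least $3/4$. By Chebyshev's inequality, $|P_{h\ell}|\le(1+\varepsilon)h$ with probability at least $3/4$. Finally, $d\sum_{c\in P}c<1$ with probability $1-O(1/\ell)$. Take $P_{h\ell}$ from an outcome with all three properties. $\square$

### 4.3 Representing almost all integers

Call an element of $G$ *admissible* if its exponents of $q_1,\dots,q_s$ have absolute value at most $2b$. The terms $cu_c$ of Theorem 4.4 are admissible, and multiplication by powers of $d$ preserves admissibility.

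Fix a sufficiently small $\alpha\in(0,1/4)$. By Dirichlet's approximation theorem and (T1), there is $\theta=d^nq_1^i>1$ with $|i|\le b^\alpha$ such that
$$b^{\alpha/2}\le N:=\lfloor1/\log\theta\rfloor\le b^{1/2}.$$
The numbers $d^n\theta^j$ with $0\le j\le(N+1)\log d$ are admissible. This gives the greedy step of [7, 15, 21]:
$$\text{for every }y>0\text{ there is an admissible }y'\text{ with }0\le y-y'\le y/N.\tag{6}$$

Two further terms turn a large set of digits into almost all digits:

**Lemma 4.5.** *For every integer $A\ge1$ there is $0<\beta\le1$ with the following property. Let $B:=d^{A\ell}$, and let $\mathcal A\subseteq\{0,\dots,B-1\}$ with $|\mathcal A|\ge B^{1-\beta}$. Consider the intervals $y+[a/B,(a+1)/B)$, where $a\in\mathcal A$ and $y$ is a sum of two admissible numbers from $[1,3]$. They cover $\mathbb R/\mathbb Z$ up to measure $o(1)$ as $b\to\infty$, uniformly in $\mathcal A$.*

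**Proof:** Let $\mathsf Y:=\theta^j+y'$. Here $j$ is uniform in $\{0,\dots,N-1\}$, and $y'$ is obtained by (6) from an independent uniform point of $[2,3]$. For integers $0<|\xi|\le N^{1/2}$, the second summand gives $|\mathbb Ee^{2\pi i\xi\mathsf Y}|=O(N^{-1/2})$.

For $N^{1/2}<|\xi|\le B^3$, choose $p\ge2$ with $N^{-3/2}<\lambda:=|\xi|N^{-p}\le N^{-1/2}$. Then $p=O_A(1)$, and the $p$-th derivative of $x\mapsto|\xi|\theta^x$ has order $\lambda$ on $[0,N]$. Van der Corput's estimate [22, Theorems 5.9 and 5.13] gives
$$|\mathbb Ee^{2\pi i\xi\theta^j}|\ll\lambda^{1/(2^p-2)}+N^{-4/2^p}\lambda^{-1/(2^p-2)}.$$
Both terms are bounded by negative powers of $N$, since $4/2^p>\frac32/(2^p-2)$. So for some $\beta>0$ we have $|\mathbb Ee^{2\pi i\xi\mathsf Y}|\le B^{-\beta}$ whenever $0<|\xi|\le B^3$.

Let $\chi$ be the indicator of $\bigcup_{a\in\mathcal A}[a/B,(a+1)/B)$, with mean $\mu\ge B^{-\beta}$. Then $|\hat\chi(\xi)|\le\mu B/|\xi|$. The function $x\mapsto\mathbb E\chi(x-\mathsf Y)$ has mean $\mu$ and vanishes at uncovered points. By Parseval, its variance is at most $B^{-2\beta}\mu+2\mu^2/B$. So the uncovered measure is at most $B^{-\beta}+2/B$. $\square$

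From now on $b:=\lfloor L/(\log L)^2\rfloor$. Call $d^nq_1^{i_1}\cdots q_s^{i_s}$ *narrow* if $n\ge0$ and $0\le i_1,\dots,i_s\le4b$. This restriction will let our clause-sets use few variables of size less than $d$.

**Theorem 4.6.** *Let $r\ge2$. Every integer $0\le\rho<X$ is a sum of $O(L/\log L)$ narrow power products. For each $\varepsilon>0$, all but $o(X)$ of these integers are sums of at most $(1/s+\varepsilon)L/\log L$ narrow power products.*

**Proof:** Let $Q:=(q_1\cdots q_s)^{2b}$. Suppose $\rho/Q$ is the sum of $m=O(L)$ admissible numbers and a non-negative remainder of size $\exp(O(b))$. Move the terms smaller than $Q$ into the remainder. The other terms have non-negative $d$-exponent, so they become narrow when multiplied by $Q$. What is left of $\rho$ is a non-negative integer of size $\exp(O(b))$, which we write in base $d$. So $\rho$ is a sum of $m+O(b)$ narrow power products. The first assertion now follows by iterating (6).

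*A tree of digits.* Fix a small $\varepsilon$, put $A:=\lceil1/\varepsilon\rceil$, and take $B,\beta$ from Lemma 4.5. Apply Theorem 4.4 with $\varepsilon\beta/2$ and with $h=nA$, for a large fixed $n$. We obtain sums $\sigma\in[0,1)$, each of at most $(1+\varepsilon)nA$ admissible terms. Their first $n$ digits in base $B$ form a tree of depth $n$ with at least $B^{(1-\varepsilon\beta/2)n}$ leaves.

Prune the tree from the leaves upwards. At each depth, sort the nodes into dyadic classes by their number of remaining children, and keep the class with most leaves below it. In the resulting tree, the nodes at depth $j$ have between $B_j$ and $2B_j$ children, where
$$\prod_jB_j\ge B^{(1-\varepsilon\beta/2)n}/O(\log B)^n\ge B^{(1-\varepsilon\beta)n}.$$
Call depth $j$ *good* if $B_j\ge B^{1-\beta}$. As $B_j\le B$, all but at most $\varepsilon n$ depths are good.

*The subtraction process.* Let $J$ be minimal with $Qd^J\ge X$. It suffices to treat a uniformly random $\rho<Qd^J$. Write
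$$\lfloor\rho/Q\rfloor/d^{J-A\ell}=x_0+x_1/B+x_2/B^2+\cdots$$
in base $B$. Let $I$ be the largest multiple of $n$ with $(I+1)A\ell\le J$. Then $x_0,\dots,x_I$ are independent and uniform. With probability $1-o(1)$ we have $x_0\ge9$, and we subtract $x_0-9$ using $O(A\ell)$ powers of $d$.

After step $i$ the remainder will be $B^{-i}(z_i+x_{i+1}/B+\cdots)$, where $z_i\in[8,11]$ depends only on $x_0,\dots,x_i$, and $z_0=9$. The steps come in rounds of $n$, and each round walks from the root of the tree to a leaf. In step $i$ we choose a child, with digit $a$, and a sum $y$ of admissible numbers, such that
$$z_i:=B(z_{i-1}-y)+x_i-a\in[9,11].$$
We then subtract $B^{1-i}(a/B+y)$.

At the end of a round, the chosen digits are the first $n$ digits of one of the sums $\sigma$. We subtract the later digits of $\sigma$ too, which lowers $z_i$ by less than $1$. Altogether the round has subtracted one $\sigma$ and $n$ numbers $y$, each multiplied by a power of $d$.

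*The cost of a step.* Put $z:=z_{i-1}+(x_i-9)/B$. We need $0\le z-a/B-y\le2/B$. For any child, (6) achieves this with $O(A)$ terms, where the constant is independent of $\varepsilon$.

At a good depth we usually do better. As $x_i$ varies, the intervals $[z-1/B,z)$ partition $\mathbb R/\mathbb Z$. Apply Lemma 4.5 to the digits of the children. With conditional probability $1-o(1)$, the interval contains a covered point. In that case we can take for $y$ two admissible numbers from $[1,3]$ plus an integer. Since $z_{i-1}\in[8,11]$, this integer lies in $[0,10]$. So $12$ admissible terms suffice.

By Markov's inequality, with probability $1-o(1)$ at most $2\varepsilon I$ steps use (6). The total number of terms is then at most
$$I\big((1+\varepsilon)A+12+O(\varepsilon A)\big)+O(A\ell)\le(1+O(\varepsilon))\frac J\ell\le(1+O(\varepsilon))\frac L{s\log L}.$$
The final remainder of $\rho/Q$ is $O(B^n)=b^{O(1)}$, so the first paragraph applies. Rescaling $\varepsilon$ finishes the proof. $\square$

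Lemma 2.3, Part 1 supplies the matching lower bound.

**Corollary 4.7.** *Let $r\ge2$. For almost all $n$, the least number of power products with sum $n$ is asymptotic to $\log n/((r-1)\log\log n)$.*

## 5 The number of full clauses

We first pass from clause-sets to short sums, and then back.

### 5.1 Thick sets

**Definition 5.1.** A real function on a box is *$\tau$-thick* if it is a linear combination of indicators of cells with at least $\tau$ points. A set is $\tau$-thick if its indicator is.

Let $\psi$ be $\tau$-thick, and write $\psi_a$ for its restriction to $x_v=a$, as a function of the other variables. Checking single cells gives two rules:

- **(R1)** The product of $\psi$ with the indicator of $x_v=a$ is $\tau/d_v$-thick, and so is $\psi_a$.
- **(R2)** The difference $\psi_a-\psi_{a'}$ is $\tau$-thick, because the cells with $v$ free cancel.

Thick functions satisfy the usual minimum-distance bound for polynomials.

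**Lemma 5.2.** *A non-zero $\tau$-thick function is non-zero at $\tau$ or more points.*

**Proof:** Use induction on the number of variables, the case of no variables being clear. If $\psi$ does not depend on $v$, apply (R1) and the induction hypothesis to each of the $d_v$ restrictions. Otherwise apply (R2) and the induction hypothesis to a non-zero difference $\psi_a-\psi_{a'}$, whose support is no larger than that of $\psi$. $\square$

**Lemma 5.3.** *Fix $W$. Consider all $\tau$-thick sets $R$, in boxes with any number of variables, such that:*

1. *$\tau\le X^2$ is a power of $d$, with $\tau\ge1$;*
2. *$R$ is the disjoint union of at most $\tau/L$ points and of cells $C$ with $\sum_C(|C|/\tau)^{1/2}\le W$.*

*Then $|R|$ takes at most $L^{O_W(1)}$ values.*

**Proof:** At most $W/\sqrt\eta$ of the cells have size at least $\eta\tau$, and the others have total size at most $W\sqrt\eta\,\tau$. Hence:

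$(*)$ For every fixed $\varepsilon>0$ and large $X$, boundedly many of the cells cover all but fewer than $\varepsilon\tau$ points of $R$.

Take such cells $C_1,\dots,C_m$ for $\varepsilon=d^{-2}$. Let $T$ be the set of variables free in some $C_i$. Then $|T|=O(L)$. Call two variables outside $T$ equivalent if they have equal values in each $C_i$. There are at most $p$ classes, for a constant $p$.

Let $v,v'$ be equivalent and $a\ne a'$. The set $\{x\in R:x_v=a,\ x_{v'}=a'\}$ is $\tau/d^2$-thick by (R1), and it avoids all $C_i$. By Lemma 5.2 it is empty. So every point of $R$ is constant on each class.

Split $R$ into at most $d^p$ parts by fixing one variable from each class. Each part is $\tau'$-thick for $\tau':=\tau/d^p$, and all variables outside $T$ are constant on it. Deleting a constant variable preserves $\tau'$-thickness, by (R2) with $\psi_{a'}=0$. So each part projects bijectively onto a $\tau'$-thick set $R'$ in the box of $T$.

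By $(*)$ again, $R'$ differs in fewer than $\tau'/2$ points from a union of boundedly many cells of that box. By Lemma 5.2, at most one $\tau'$-thick set is this close to a given union. Thus $|R'|$ is determined by $\tau'$ and by these cells, up to renaming variables.

Give each variable a type, recording its domain size and its value or freeness in each of these cells. There are boundedly many types, and the cells are described by the number of variables of each type. This leaves $L^{O(1)}$ values for $|R'|$. Finally, $|R|$ is a sum of at most $d^p$ such values. $\square$

**Theorem 5.4.** *Fix $0<\eta\le1$. For large $X$ there is a set $\mathcal B$ of $L^{O_\eta(1)}$ integers with the following property. Let $(\log L)^2\le E\le L$, and let $F\in\mathcal{UHIT}_D$ have $f$ full clauses, where*
$$1\le f\le X,\qquad\delta(F)\le f-\Phi(f)+E.$$
*Then $f+|C_1|+\dots+|C_t|\in\mathcal B$ for some non-full cells $C_1,\dots,C_t$ of $F$ with $t\le(1+\eta)E$.*

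**Proof:** Let $F$ have box $\Omega$ and $m$ non-full cells. The hypothesis says $w(\Omega)-m\ge\Phi(f)-E$. Put
$$J:=\lfloor\eta E/(2d)\rfloor,\qquad\tau_j:=d^{\lceil\lg f\rceil+j}\quad(0\le j\le J).$$
Then $\tau_J\le X^2$. Suppose that $m'$ non-full cells have size less than $\tau_J$. Lemma 2.1, applied to the other $m-m'$, gives
$$\Phi(f)-E+m'\le\Phi(f+m'\tau_J)\le\Phi(f)+(d-1)(J+1)+\Phi(1+m').$$
Hence $m'\le(1+\eta)E$ for large $X$.

Let $\Psi_j$ be the sum of $(|C|/\tau_j)^{1/2}$ over the non-full cells with $|C|<\tau_j$. Summing a geometric series for each cell gives $\sum_j\Psi_j\le4m'$. So $\Psi_j=O(1/\eta)$ for some $j>J/2$. Put $\tau:=\tau_j$, and note that $f\le\tau d^{-J/2}\le\tau/L$.

Let $R$ be the union of all cells of $F$ of size less than $\tau$. Then $|R|$ is $f$ plus the sizes of at most $m'$ non-full cells. If $|\Omega|<\tau$, then $|R|=|\Omega|$ is one of $O(L^r)$ power products. Otherwise the indicator of $R$ is that of $\Omega$ minus those of the remaining cells. So $R$ is $\tau$-thick, and Lemma 5.3 applies. $\square$

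### 5.2 The construction

A short sum must be realised by *disjoint* cells. We place each term in its own copy of a smaller box.

**Lemma 5.5.** *Let $r\ge2$. For every integer $f\in(X,3X]$ there is $F\in\mathcal{UHIT}_D$ with at least $f$ full clauses and*
$$\delta(F)\le f-\Phi(X)+O(L/\log L).$$
*For each $\varepsilon>0$ and all but $o(X)$ of these $f$, the last term can be replaced by $(1/(r-1)+\varepsilon)L/\log L$.*

**Proof:** Take $q_1,\dots,q_s$ and $b$ as for Theorem 4.6. Put $Q':=(q_1\cdots q_s)^{4b}$, and let $j$ be maximal with $d^jQ'\le X/L$. A *block* is a box with $j$ variables of size $d$ and $4b$ variables of each size $q_i$. Let $a:=\lceil f/(d^jQ')\rceil$, so that $L\le a=O(L)$. Write
$$a\,d^jQ'-f=\rho_1d^j+\rho,\qquad0\le\rho_1<Q',\quad0\le\rho<d^j.$$

A mixed-radix expansion of $\rho_1$ writes $\rho_1d^j$ as a sum of $O(b)$ sizes of cells of a block. Theorem 4.6, with $d^j$ in place of $X$, writes $\rho$ as a sum of $m$ narrow power products. These are sizes of cells of a block too. Altogether we have $m+O(b)<a$ terms.

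Add $t:=\lceil\lg a\rceil$ variables of size $d$, obtaining a box $\Omega$ made of $d^t$ blocks. Cover $d^t-a$ of the blocks by $O(t)$ cells, as in Theorem 3.1. For each term, put a cell of that size into a separate remaining block. Exactly $f$ points are left, and we cover them singly.

Since $w(\Omega)\ge(d-1)j\ge\Phi(X)-O(b)$, the deficiency is at most $f-\Phi(X)+m+O(b)$. Here $b=o(L/\log L)$ and $\log d^j\sim L$, so Theorem 4.6 gives the required bounds on $m$. The exceptional $f$ lie in $o(d^j)$ residue classes modulo $d^j$, so there are $o(X)$ of them. $\square$

### 5.3 The gap

**Theorem 5.6.** *Let $D$ be a finite set of domain sizes of rank $r$.*

1. *If $r=1$, then $\mathrm{gap}_D(k)=\Theta(\log k)$ for almost all $k$.*
2. *If $r\ge2$, then $\mathrm{gap}_D(k)=O(\log k/\log\log k)$ as $k\to\infty$, and for almost all $k$*
$$\mathrm{FCH}_D(k)=k+(d-1)\log_dk-\Big(\frac1{r-1}+o(1)\Big)\frac{\log k}{\log\log k}.$$

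**Proof:** *Upper bounds on the gap.* We always have $-o(1)\le\mathrm{gap}_D(k)\le\Phi(k)$, by Corollary 2.2 and Theorem 3.1. For $r\ge2$ and $k\in(X,2X]$, apply Lemma 5.5 to
$$f:=k+\lfloor\Phi(X)-\kappa L/\log L\rfloor.$$
For a large constant $\kappa$ this gives $\delta(F)\le k$ for all these $k$. For any $\kappa>1/(r-1)$ it does so for all but $o(X)$ of them. In both cases $\mathrm{gap}_D(k)\le\kappa L/\log L+O(1)$.

*Lower bounds on the gap.* Let $k\in(X/4,X/2]$ satisfy $\mathrm{gap}_D(k)\le E-1$, and let $f:=\mathrm{FCH}_D(k)$. Then $f=k+O(L)$ and $k\le f-\Phi(f)+E$. So Theorem 5.4 applies to an extremal clause-set.

For $r\ge2$, take $E=\kappa L/\log L$ with any $0<\kappa<1/(r-1)$, and choose $\eta$ with $(1+\eta)\kappa<1/(r-1)$. For $r=1$, take $E=\kappa_0L/2$ and $\eta=1$. In both cases Lemma 2.3 leaves at most $X^{1-c}$ values of $f$, for some $c>0$. Each of them arises from $O(L)$ values of $k$, so there are $o(X)$ such $k$.

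Summing over dyadic ranges proves the assertions, where for $r\ge2$ we let $\kappa$ tend slowly to $1/(r-1)$ from both sides. $\square$

## 6 Applications

A *full expansion* takes a new variable $v$ and replaces some full clauses $C$ by the $d_v$ clauses $C\cup\{v\ne a\}$. For boolean variables, this process produces extremal clause-sets for every deficiency, by [19] and Corollary 3.2. For $r\ge2$ it almost never does.

**Corollary 6.1.** *Let $r\ge2$. There is $c>0$ such that the following holds for almost all $k$. Every $F\in\mathcal{UHIT}_D$ of deficiency at most $k$ which is built from the empty clause by full expansions has at most $\mathrm{FCH}_D(k)-c\log k$ full clauses.*

**Proof:** The free variables of each clause form a final segment of the order in which the variables were introduced. So the cell sizes form a chain under divisibility. The lower-bound argument for $r=1$ in Theorem 5.6 therefore applies, using Lemma 2.3, Part 2. It shows that, for almost all $k$, these clause-sets have at most $k+\Phi(k)-c'\log k$ full clauses, for some $c'>0$. Compare with Theorem 5.6, Part 2. $\square$

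Now let $D$ consist of primes. Consider a partition of $\mathbb Z$ into $c$ residue classes whose moduli have least common multiple $N=\prod_{p\in D}p^{\alpha_p}$. Let $\mathrm{FCS}_D(k)$ be the maximal number of classes of modulus $N$, over all such partitions with $c-\sum_p\alpha_p(p-1)\le k$.

**Corollary 6.2.** *For a finite set $D$ of primes, Theorems 3.1 and 5.6 hold with $\mathrm{FCS}_D$ in place of $\mathrm{FCH}_D$, and with $r=|D|$.*

**Proof:** The Chinese remainder theorem and base-$p$ digits identify $\mathbb Z/N\mathbb Z$ with a box [4]. The residue classes are exactly the cells fixing an initial segment of the variables of each size. Hence $\mathrm{FCS}_D\le\mathrm{FCH}_D$. All cells in the constructions of Theorem 3.1 and Lemma 5.5 can be chosen of this form, if in Lemma 5.5 the $t$ added variables come first. $\square$

## 7 Conclusion and Outlook

For one domain size, the number of full clauses is controlled by a digit sum, and this is why Smarandache numbers appear. With two or more multiplicatively independent sizes, shortest sums of power products take over. The typical gap then depends, to first order, only on the rank.

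We have proved the constant $1/(r-1)$ only for almost all $k$. The lower bound on the gap must have exceptions, since the gap is $o(1)$ at $k=d^n-(d-1)n$. We expect that the upper bound has none.

**Conjecture 7.1.** *For $r\ge2$ we have $\limsup_{k\to\infty}\mathrm{gap}_D(k)\log\log k/\log k=1/(r-1)$.*

This would follow from Theorem 4.6 without exceptional integers. Our proof also gives no rate of convergence in Theorem 5.6. For that, an explicit bound on $K$ in Lemma 4.2 would be the first step.
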